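# The Rank of the Max-Cut Relaxation of Almost Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semidefinite relaxation of the maximum cut problem for a uniformly random graph on $n$ vertices. We prove that, with probability tending to one,

- Every optimal solution has rank $(0.932\ldots+o(1))\,n^{2/5}$, whereas the Barvinok–Pataki bound is about $\sqrt{2n}$.
- The optimal eigenvalue in the dual problem has asymptotically the same multiplicity.
- The optimal value is $n^2/8+n^{3/2}/4-0.239\ldots n^{11/10}+O(n^{1+\varepsilon})$.

The results hold, after normalization, for independent sub-Gaussian edge weights with a common variance, vanishing third central moment, and a common mean between zero and the standard deviation.

## 1 Introduction

For a symmetric $n$ by $n$ matrix $C$, we are concerned with the programs

$$
(P)\quad\begin{array}{rl} Max & \langle C,X\rangle\\ s.t. & X\succeq 0\\ & X_{ii}=1\ \ (i=1,\dots,n)\end{array}
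\qquad\qquad
\begin{array}{rl} Min & \sum_i y_i\\ s.t. & Z\succeq 0\\ & Z=\operatorname{Diag}(y)-C\end{array}\quad (D)
$$

Both optima are attained, and optimal solutions satisfy $ZX=0$. Hence $y_i=(CX)_{ii}$, and the dual solution is unique. When $-C$ is the adjacency matrix of a graph, (P) is the max-cut relaxation and (D) is the corresponding eigenvalue bound.

Pataki's theory of cone programs [15] expresses the geometry at an optimal $X$ through its rank $r$. Write $t(r)=r(r+1)/2$. The minimal face of the semidefinite cone containing $X$ has dimension $t(r)$, and the tangent space of the feasible set has dimension $t(n)-t(n-r)-n$. If $X$ is extreme, then $t(r)\le n$. These dimension counts do not say which rank occurs.

We determine this rank asymptotically for almost all graphs. It is
$$r_n=\frac52\Big(\frac{4n}{15\pi}\Big)^{2/5}.$$
The exponent $2/5$ was predicted for Gaussian costs in the physics of vector spin glasses [9, 2]. For random graphs a polynomial lower bound was proved recently [4]. A graph is harder to handle than a Gaussian matrix for two reasons. Its eigenvectors are not rotation invariant. Its law is also discrete, so results about generic costs do not apply, and a priori an optimal solution need not even be extreme.

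The proof has three parts.

1. We list seven norm estimates for explicit smooth functions of the cost matrix.
2. We show that they determine the rank of every optimal solution, with the help of one argument that removes a vertex.
3. We verify the estimates for Gaussian costs, and carry them to graphs by exchanging one entry at a time.

Thus the exchange argument never has to differentiate the optimal solution, which is not a smooth function of the data.

Section 2 fixes the model and recalls the local semicircle law. Section 3 states the results and derives them from the seven estimates. Section 4 contains the exchange argument, and Section 5 discusses earlier work. The Gaussian computations are in Appendix A.

## 2 Preliminaries

**The model** Let $\omega_{ij}$ $(i<j)$ be independent random variables such that, for a fixed constant $C_0$,
$$\mathbb E\,\omega_{ij}=\mathbb E\,\omega_{ij}^3=0,\qquad \mathbb E\,\omega_{ij}^2=1,\qquad \mathbb E\exp(\omega_{ij}^2/C_0)\le2. \tag{2.1}$$
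For $0\le\kappa\le1$ put
$$C_{ij}=C_{ji}=(\omega_{ij}-\kappa)/\sqrt n,\qquad C_{ii}=0. \tag{2.2}$$
With uniform signs $\omega_{ij}$ and $\kappa=1$, the matrix $-\frac12\sqrt n\,C$ is the adjacency matrix of a uniformly random graph.

Let $W$ be symmetric, with off-diagonal entries $\omega_{ij}/\sqrt n$ and independent $N(0,2/n)$ diagonal entries. In the proofs we replace $C$ by $W-\kappa n^{-1/2}\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the vector of all ones. Only the diagonal changes. So the optimal $X$ and $Z$ are unaffected, and the value changes by $O(\sqrt n)$ with overwhelming probability.

**Matrices** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The euclidean norm is $|\cdot|$, and $\operatorname{row}(A)$ is the largest norm of a row of $A$. The projection onto $\mathbf 1^\perp$ is $P$. A vector placed between matrices, or added to one, stands for the diagonal matrix with those entries. We often use
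$$\|A^T\xi A'\|_F\le\operatorname{row}(A)\,|\xi|\,\|A'\|. \tag{2.3}$$

**Probability** An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. We write $x\prec\phi$, or $x=O_\prec(\phi)$, if $|x|\le n^\varepsilon\phi$ is overwhelming for every $\varepsilon>0$. We write $A=O_F(\phi)$ if $\|A\|_F\prec\phi$.

All assertions about random matrices are made on overwhelming events. When an estimate is claimed for all vectors or matrices in a set, one event serves for the whole set.

**Scales** Put
$$\delta=\Big(\frac{15\pi}{4n}\Big)^{2/5},\qquad \mu=2-\delta,\qquad s=n^{-1/5},\qquad \gamma=n^{-3/5}.$$
Then $\delta\asymp s^2$ and $r_n=5/(2\delta)$. A *scale* is a deterministic number between $\delta$ and a fixed constant. For a scale $\alpha$ let
$$\Psi_\alpha=n^{-1/2}\alpha^{-1/4},\qquad G_\alpha=(2+\alpha-W)^{-1},\qquad G=G_\delta,\qquad H=G^{-1}.$$

**The local semicircle law** Let $\rho$ be the semicircle density on $[-2,2]$, and $m(z)=\int\rho(\lambda)(z-\lambda)^{-1}d\lambda$.

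**Proposition 2.1** ([7, 5])

*(i) $\|W\|\le2+O_\prec(n^{-2/3})$. The number of eigenvalues in any interval $I$ is $n\int_I\rho+O_\prec(1)$.*

*(ii) Uniformly for bounded $z$ with $t=|\operatorname{Im}z|\ge n^{-4/5}$,*
$$\big((z-W)^{-1}-m(z)I\big)_{ij}\prec\sqrt{|\operatorname{Im}m(z)|/(nt)}+1/(nt).$$

*(iii) For deterministic unit vectors $u,u'$ and every scale $\alpha$, we have $u^T(G_\alpha-m(2+\alpha)I)u'\prec\Psi_\alpha$.* □

Since $\rho(2-x)=\pi^{-1}\sqrt x\,(1+O(x))$, for bounded $x\ge0$ we get
$$\#\{j:\lambda_j(W)\ge2-x\delta\}=r_nx^{3/2}+O_\prec(1). \tag{2.4}$$

**Spectral cutoffs** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let
$$\Pi_\beta=\chi((2-W)/\beta).$$
A *dyadic decomposition* splits $\mathbb R^n$ into $O(\log n)$ spectral subspaces of $W$, indexed by scales $\beta$, on which $H\asymp\beta$ and $\Pi_\beta=I$.

Fix also a smooth $\varphi$ with $\varphi(x)\ge\max(x,0)$, with equality for $|x|\ge1$. Our basic objects are
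$$f(\lambda)=\gamma\,\varphi\Big(\frac{\lambda-\mu}\gamma\Big)\chi\Big(\frac{2-\lambda}{2\delta}\Big),\qquad Y_0=f(W),$$
$$d=\frac n2P\operatorname{diag}Y_0,\qquad K=d-Y_0,\qquad c=|d|^2/n.$$
Thus $Y_0$ is a smoothed positive part of $W-\mu$. We will see that $nY_0$ approximates the primal solution, and that $d$ approximates the nonconstant part of the dual solution.

**Lemma 2.2** *For all scales $\alpha,\beta$:*

*(1) $\|G_\alpha\|\le2/\alpha$, $\operatorname{row}(G_\alpha)\prec\alpha^{-1/4}$, and $G_{ij}=(1+O(s))1_{i=j}+O_\prec(\delta)$.*

*(2) The entries of $\Pi_\beta$ and $\Pi_\beta^2$ are $\prec\beta^{3/2}1_{i=j}+\beta\Psi_\beta$. Hence $\operatorname{row}(\Pi_\beta)\prec\beta^{3/4}$ and $\operatorname{rank}\Pi_\beta\prec n\beta^{3/2}$.*

*(3) $\|d\|_\infty+\|K\|\prec s$.*

*(4) $\operatorname{tr}Y_0=1+O_\prec(\delta)$ and $\|Y_0\|_F^2=\frac47\delta+O_\prec(\gamma)$.*

**Proof** Part (1) follows from Proposition 2.1 (i) and (iii). Part (4) follows by integrating against (2.4).

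Call $g$ a *bump of width $\ell$* if its support has length $O(\ell)$ and $g^{(j)}=O_j(\ell^{-j})$ for all $j\ge0$. The Helffer–Sjöstrand formula gives
$$g(\lambda)=\int(z-\lambda)^{-1}d\nu(z). \tag{2.5}$$
Here $\nu$ lives on $\{\operatorname{Re}z\in\operatorname{supp}g,\ t=|\operatorname{Im}z|\le\ell\}$ and has density $O(\ell^{-1}(t/\ell)^{1000})$.

Suppose that $\ell\ge\gamma$ and that the support is within $O(\beta)$ of $2$. The region $t<n^{-4/5}$ contributes $O(n^{-100})$ to $g(W)$ and to its first four derivatives in any entry of $W$. Elsewhere the error in Proposition 2.1 (ii) is $\prec\Psi_\beta\sqrt{\beta/t}$. Moreover $\int(\beta/t)\,d|\nu|=O(\beta)$. So the entries of $g(W)-(\int g\rho)I$ are $\prec\beta\Psi_\beta$, which proves (2).

Doubling the smoothing width repeatedly from $\gamma$ to about $\delta$ gives a telescoping sum $f=\sum_\ell\ell g_\ell$, where $g_\ell$ is a bump of width $\ell$ and $\sum\ell=O(\delta)$. Therefore $d_i\prec n\delta^2\Psi_\delta\asymp s$. Since $\|Y_0\|=O(\delta)$, part (3) follows. □

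## 3 The optimal solutions of a random relaxation: main results

### 3.1 Rank, multiplicity and value

**Theorem 3.1 (Optimal Rank)** *Assume (2.1) and (2.2), and fix $\varepsilon>0$. With overwhelming probability the following hold for every optimal $X$ and the optimal $Z$.*

*(1) The optimal value is $2n-\frac57\delta n+O(n^{1/2+\varepsilon})$.*

*(2) The eigenvalues of $X$, in decreasing order, satisfy*
$$\sum_j\Big(\lambda_j(X)-n\delta\big(1-(j/r_n)^{2/3}\big)_+\Big)^2\le n^{8/5-1/100}.$$

*(3) $\ r_n(1-n^{-1/300})\le\operatorname{rank}X\le\dim\ker Z\le r_n(1+n^{-1/300})$.*

For comparison with (2), $\sum_j\lambda_j(X)^2$ has order $n^{8/5}$.

**Corollary 3.2** *Fix $D,\varepsilon>0$. The following hold for all but a fraction $O(n^{-D})$ of the graphs on $n$ labelled vertices.*

*(1) Every optimal solution of the max-cut relaxation has rank $(1+o(1))r_n$. The tangent space of the feasible set there has dimension $(1+o(1))nr_n$.*

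*(2) Let $\mathcal L$ be the Laplacian, and let $u\perp\mathbf 1$ minimize $\lambda_{\max}(\mathcal L+\operatorname{Diag}u)$. This eigenvalue has multiplicity $(1+o(1))r_n$.*

*(3) The value of the relaxation is*
$$\frac{n^2}8+\frac{n^{3/2}}4-\frac5{56}\Big(\frac{15\pi}4\Big)^{2/5}n^{11/10}+O(n^{1+\varepsilon}).$$

**Proof** The objective $\frac12\sum_{ij\in E}(1-X_{ij})$ equals $\frac12|E|+\frac18\sqrt n\langle C,X\rangle$, and $|E|=n^2/4+O_\prec(n)$. The eigenspace in (2) is $\ker Z$. The dimension of the tangent space is formula (4.37) of [15], quoted in the introduction. □

**Remark 3.3** The third moment condition is used only in Lemma 4.1, but it excludes random graphs with edge probability other than $1/2$. We do not claim that $X$ is unique or that strict complementarity holds exactly.

### 3.2 Estimates at the spectral edge

Let $\eta$ be any deterministic scale with $2\delta\le\eta\le\delta n^{o(1)}$, and put
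$$\eta_1=\delta n^{1/90},\qquad\Pi=\Pi_\eta,\qquad L=GK\Pi,\qquad d_1=-\frac n2P\operatorname{diag}(\Pi K\Pi).$$
Let $\mathcal T_\beta$ map $\xi\in\mathbf 1^\perp$ to the symmetric matrix $\Pi_\beta\xi\Pi_\beta$. Its adjoint is $S\mapsto P\operatorname{diag}(\Pi_\beta S\Pi_\beta)$.

**Theorem 3.4 (Edge Estimates)** *Assume (2.1). The following hold for all scales $\alpha,\beta$ and all $\xi\perp\mathbf 1$.*

*(1) The entries of $G_\alpha KG_\beta$ are $\prec s$, and $\operatorname{row}(G_\alpha KG_\beta)\prec1$.*

*(2) If $\alpha\le\beta$, then $\|G_\alpha KG_\beta\|\prec s\alpha^{-1}\beta^{-1/4}+(\alpha\beta)^{-1/4}$.*

*(3) $\|\Pi_\alpha\xi\Pi_\beta\|_F\prec(n^{-1/2}+(\alpha\beta)^{3/4})|\xi|$.*

*(4) If $\beta\le\eta_1$, then $\frac n2\mathcal T_\beta\mathcal T_\beta^*$ differs from $S\mapsto\Pi_\beta^2S\Pi_\beta^2$ by an operator of norm $\prec\sqrt n\,\beta^{3/2}$.*

*(5) If $2\eta\le\beta\le\eta_1$, then*
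$$\big\|\Pi_\beta\xi L-\tfrac1n\langle\xi,d\rangle\Pi\big\|_F\prec(\beta\delta)^{3/4}|\xi|,\qquad\|L^T\xi L\|_F\prec\gamma|\xi|.$$

*(6) Each of the following matrices is $O_F(\delta)$:*
$$\Pi(KGK-c)\Pi,\qquad\Pi(KGK-c)G(KGK-c)\Pi,\qquad\Pi(KGKGK-cGK-cKG)\Pi.$$

*(7) If $\alpha\ge2\eta$, then $\|(\Pi_{2\alpha}-\Pi_\alpha)\,d_1\,\Pi_\beta\|\prec n^{-1/10}(\alpha\beta)^{1/2}$.*

The proof is in Section 4 and Appendix A. We first record some consequences of parts (1)–(3) and Lemma 2.2.

In a dyadic decomposition, the $(\alpha,\beta)$ block of $G^{1/2}KG^{1/2}$, with $\alpha\le\beta$, has norm
$$\prec\min\{(\delta/\alpha)^{1/2}+\alpha^{1/4},\ s/\alpha\}\le(\delta/\alpha)^{1/2}+n^{-1/25}. \tag{3.1}$$
Using also $\|\Pi H\|\prec\delta$ and $\operatorname{rank}\Pi\prec n^{2/5}$, we obtain
$$\begin{gathered}\|G^{1/2}KG^{1/2}\|\prec1,\qquad\|GKG\|\prec n^{3/10},\qquad\|\Pi K\Pi\|\prec n^{-1/2},\\ \|L\|\prec n^{-1/10},\qquad\operatorname{row}(L)\prec\delta,\qquad|d_1|\prec n^{1/5},\qquad\|d_1\|_\infty\prec n^{-1/10}.\end{gathered} \tag{3.2}$$

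### 3.3 An almost optimal pair

Let the columns of $V$ be orthonormal eigenvectors of $W$ for all eigenvalues at least $2-\eta$. By (3.1) and a diagonal argument in $\varepsilon$, we can fix $\eta=\delta n^{o(1)}$ so that $\eta/\delta\to\infty$ and
$$|w^TKw|\le o(1)\,w^THw\quad\text{whenever }V^Tw=0. \tag{3.3}$$
Put
$$L_0=LV=GKV,\qquad N=V-L_0,\qquad A=V^TL_0,\qquad\Lambda=V^T(\mu-W+Y_0)V.$$
The matrix $\Lambda$ is diagonal, with entries at least $(\mu-\lambda_j(W))_+$. Since $\|A\|\prec n^{-1/10}$, every vector has a unique representation
$$\psi=Nu+w,\qquad V^Tw=0, \tag{3.4}$$
with $u=(I-A)^{-1}V^T\psi$. Both $|u|$ and $|w|$ are $O(|\psi|)$.

Our candidate for the dual slack is
$$Z_0=\mu+c'-W+d+d_1,\qquad c'=c+\tfrac2n\langle d_1,d\rangle.$$
We have $2c=\|Y_0\|_F^2+\langle K,Y_0\rangle$. So Lemma 2.2 and (3.2) give
$$c'-c\prec n^{-1/2},\qquad\mu+c'=2-\tfrac57\delta+O_\prec(n^{-1/2}). \tag{3.5}$$

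**Lemma 3.5** *There is $B\succeq0$ with $\|B\|_F\prec\delta$ such that, for all $\psi$,*
$$\big|\psi^TZ_0\psi-\psi^TV\Lambda V^T\psi-w^THw\big|\le0.01\,w^THw+\psi^TB\psi.$$
*In particular $Z_0+B\succeq0$.*

**Proof** Write $Z_0=(H+D)+c'+K+d_1$, where $D=Y_0-2\delta$ has norm $O(\delta)$. Write also $d_1=K_1+B_1$, where
$$B_1=\Pi_{2\eta}d_1\Pi_{2\eta}+\Pi K\Pi.$$
Part (4) of the Edge Estimates Theorem, applied to $S=\Pi K\Pi$, gives $B_1=O_F(\delta)$. Summing part (7) over dyadic scales and using (3.2) gives $\|G^{1/2}K_1G^{1/2}\|\prec n^{-1/10}$.

We treat the three blocks in (3.4) in turn. A matrix with $O_\prec(n^{2/5})$ columns and norm $\prec\gamma$ is $O_F(\delta)$. Since $HL_0=KV$,
$$\begin{aligned}N^T(H+D)N&=(I-A)^T\Lambda(I-A)+V^TKGKV+O_F(\delta),\\ c'N^TN&=c'I-c(A+A^T)+O_F(\delta),\\ N^TKN&=V^TKV-2V^TKGKV+L_0^TKL_0,\\ N^Td_1N&=-V^TKV-(c'-c)I+O_F(\delta).\end{aligned}$$
The last line uses part (5) with $\xi=d_1$. Adding these lines and applying part (6), we get
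$$N^TZ_0N=(I-A)^T\Lambda(I-A)+O_F(\delta).$$
Recall that $(I-A)u=V^T\psi$.

For the mixed block, $w^TZ_0N=w^T(R+B_1N)$, where
$$R=-(KGK-c)V-(D+c')L_0+K_1N.$$
By (3.2), $\|H^{1/2}N\|\prec s$. So $G^{1/2}$ times either of the last two terms of $R$ has norm $\prec n^{-3/10}$. Together with part (6), this gives $R^TGR=O_F(\delta)$. Also
$$2|w^TRu|\le0.005\,w^THw+200\,u^TR^TGRu.$$

Finally, (3.3) gives $w^TZ_0w=(1+o(1))w^THw+w^TB_1w$.

Each remaining error is a quadratic form in $\psi$ whose matrix is $O_F(\delta)$. Let $B$ be the sum of the absolute values of these matrices. □

From now on we scale $X$ to $Y=X/n$, and call $Y$ *feasible* if $Y\succeq0$ and $Y_{ii}=1/n$ for all $i$. For such $Y$,
$$\langle Z_0,Y\rangle=\mu+c'-\langle W,Y\rangle. \tag{3.6}$$
Taking adjoints in part (5) gives, for all symmetric $S$,
$$\big|nP\operatorname{diag}(NSN^T-VSV^T)+2(\operatorname{tr}S)\,d\big|\prec n^{2/5}\|S\|_F. \tag{3.7}$$

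**Lemma 3.6** *There is a feasible $\tilde Y$ with $\tilde Y\mathbf 1=0$, $\ \langle Z_0+B,\tilde Y\rangle\prec\gamma$, and $\|\tilde Y-Y_0\|_F\prec n^{-3/10}$.*

**Proof** Let $S_0=V^TY_0V$, and let $\sigma$ be $NS_0^{1/2}$ scaled to have Frobenius norm one. The scaling factor is $1+O_\prec(n^{-1/10})$. Hence $\|\sigma\|=O(s)$ and $\|\sigma\sigma^T-Y_0\|_F\prec n^{-3/10}$. By Lemma 3.5,
$$\langle Z_0+B,\sigma\sigma^T\rangle\prec\operatorname{tr}(\Lambda S_0)+\|\Lambda\|\|A\|^2+\|B\|_Fs\prec\gamma.$$
Since $0\preceq Z_0+B\preceq5I$, it suffices to move $\sigma$ by $O_F(n^{-3/10})$ so that its rows have norm $n^{-1/2}$ and sum to zero.

By (3.7) and the definition of $d$, we have $|n\operatorname{diag}(\sigma\sigma^T)-\mathbf 1|\prec n^{1/5}$. So normalizing the rows is a move of the permitted size. Call the new rows $x_i/\sqrt n$.

Proposition 2.1 (iii) gives $|V^T\mathbf 1|^2\le2\eta\,\mathbf 1^TG\mathbf 1\prec n\delta$. With $\|L_0\|\prec n^{-1/10}$, it follows that the mean of the $x_i$ has norm $\prec n^{-3/10}$.

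The function $z\mapsto n^{-1}\sum|x_i-z|$ has Hessian at least $I/2$ on $|z|\le0.1$, because $\|n^{-1}\sum x_ix_i^T\|=o(1)$. So it has a critical point with $|z|\prec n^{-3/10}$. The unit vectors $(x_i-z)/|x_i-z|$ sum to zero, and each is within $O(|z|)$ of $x_i$. □

### 3.4 The primal solutions

**Theorem 3.7 (Primal Solutions)** *Every feasible $Y$ with $\langle W,Y\rangle\ge\langle W,\tilde Y\rangle$ satisfies $\|Y-Y_0\|_F\prec sn^{-1/180}$.*

**Proof** These matrices form a convex set containing $\tilde Y$. So it suffices to prove the bound when $\|Y-Y_0\|_F\le s$: the set then has no point at distance $s$ from $Y_0$, and hence none farther away.

Write $Y=\sigma\sigma^T$. Decompose the columns by (3.4) as $\sigma=N\tau+w$, and put $S=\tau\tau^T$. Since $\langle B,Y\rangle\prec\gamma$, Lemmas 3.5 and 3.6 give
$$\operatorname{tr}(w^THw)\prec\gamma,\qquad\|\tau\|^2\le\|S\|_F=O(s),\qquad\operatorname{tr}S=1+O_\prec(n^{-1/10}).$$
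The dyadic pieces $w_\beta$ of $w$ satisfy $\|w_\beta\|_F^2\prec\gamma/\beta$. Let $w_1$ be the sum of those with $\beta\le\eta_1$, and put
$$w'=w-w_1,\qquad\sigma_1=V\tau+w_1,\qquad\Delta=\sigma_1\sigma_1^T-Y_0.$$
In the Schatten 4-norm, $\sigma$ is $O(\sqrt s)$ and $\sigma-\sigma_1=w'-L_0\tau$ is $\prec\sqrt s\,n^{-1/180}$. So $Y-\sigma_1\sigma_1^T=O_F(sn^{-1/180})$. It remains to bound $\Delta$, which we do through its diagonal.

*Step 1: the rows of $w$.* Let $J$ contain the indices of the $\lceil\sqrt n\rceil$ largest rows of each $w_\beta$. Then $|J|\prec\sqrt n$. For a matrix $M$ with rows $M_i$, define
$$\|M\|_4^4=n\sum_{i\notin J}|M_i|^4.$$
Part (3) of the Edge Estimates Theorem gives $\|w_\beta\|_4^4\prec(1+n\beta^3)(\gamma/\beta)^2$.

By Lemma 2.2, every principal submatrix of $\Pi_\beta^2$ of order $\lceil\sqrt n\rceil$ has norm $\prec\beta^{3/4}$. So outside $J$ each row of $w_\beta$ has squared norm $\prec n^{-1/2}\beta^{3/4}\gamma/\beta$. This gives a second bound, $\|w_\beta\|_4^4\prec\sqrt n\,\gamma^2\beta^{-5/4}$.

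Use the first bound for $\beta\le n^{-2/9}$ and the second otherwise. The result is $\|w_\beta\|_4^4\prec\delta((\delta/\beta)^2+n^{-1/45})$. Also $\|L_0\tau\|_4^4\le n\operatorname{row}(L_0)^2\|L_0S\|_F^2\prec\delta$. Thus
$$\|w_1\|_4+\|L_0\tau\|_4\prec\sqrt s,\qquad\|w_\beta\|_4\prec\sqrt s\,n^{-1/180}\quad(\beta>\eta_1). \tag{3.8}$$

*Step 2: the diagonal of $\Delta$ is nearly constant outside $J$.* Consider the seminorm
$$[M]=\min_{t\in\mathbb R}\Big(\frac1n\sum_{i\notin J}(nM_{ii}-t)^2\Big)^{1/2}.$$
It satisfies $[M]\le\sqrt n\,|P\operatorname{diag}M|$ and $[M_1M_2^T]\le\|M_1\|_4\|M_2\|_4$. Since $[Y]=0$, expanding $\sigma\sigma^T$ gives
$$[\Delta]\le[Y_0+NSN^T-VSV^T]+2[L_0\tau w_1^T]+[(2w_1+w')w'^T]+2\sum_{\beta>\eta_1}[N\tau w_\beta^T].$$

- The first term is $\prec sn^{-1/10}$ by (3.7).
- By part (5) and $V^Tw_1=0$, the second is $\prec\sqrt n(\eta_1\delta)^{3/4}\|\tau\|\|w_1\|_F\prec sn^{-1/10+1/120}$.
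- The third is $\prec sn^{-1/180}$ by (3.8).
- For $\beta\le n^{-1/10}$, split $N=V-L_0$. The $L_0$ term is covered by (3.8). Part (3) gives $[V\tau w_\beta^T]\prec s((\delta/\beta)^{1/2}+\beta^{1/4})$.
- For $\beta>n^{-1/10}$, write $N\tau=\sigma-w$. The rows of $\sigma$ have norm $n^{-1/2}$, so the term is at most $\|w_\beta\|_F+\|w\|_4\|w_\beta\|_4$.

Altogether $[\Delta]\prec sn^{-1/180}$.

*Step 3: from the diagonal to the matrix.* We have $\Delta=\Pi_{\eta_1}\Delta\Pi_{\eta_1}$. So part (4) gives
$$n|P\operatorname{diag}\Delta|^2=(2+o(1))\|\Delta\|_F^2.$$
The Gram matrix of the matrices $\Pi_{\eta_1}e_ie_i^T\Pi_{\eta_1}$ has entries $((\Pi_{\eta_1}^2)_{ij})^2$. Bounding its row sums over $J$, we get
$$n\sum_{i\in J}\Delta_{ii}^2\prec(n\eta_1^3+|J|\eta_1^{3/2})\|\Delta\|_F^2\prec n^{-1/12}\|\Delta\|_F^2.$$
The minimizing $t$ in $[\Delta]$ is $O(|\operatorname{tr}\Delta|+\|\Delta\|_F)\prec n^{1/120}$. Restoring the coordinates in $J$ therefore yields
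$$\|\Delta\|_F\le[\Delta]+o(1)\|\Delta\|_F+O_\prec(n^{-1/4+1/120}).\qquad□$$

**Proof of Theorem 3.1 (1), (2), and the lower bound in (3)** Let $X=nY$ be optimal. Since $\tilde Y\mathbf 1=0$, equation (3.6) gives
$$\langle Z_0,Y\rangle+\kappa n^{-1/2}\mathbf 1^TY\mathbf 1\le\langle Z_0,\tilde Y\rangle\le O_\prec(\gamma).$$
So Theorem 3.7 applies to $Y$, and $\langle Z_0,Y\rangle\ge-\langle B,Y\rangle\ge-O_\prec(\gamma)$. Hence
$$|\langle Z_0,Y\rangle|+\kappa n^{-1/2}\mathbf 1^TY\mathbf 1\prec\gamma. \tag{3.9}$$
Now (1) follows from (3.5) and (3.6). Part (2) follows from Theorem 3.7, (2.4) and the Hoffman–Wielandt inequality.

Put $\theta=n^{-1/270}$, so that $\|Y-Y_0\|_F^2\prec\delta\theta^3$. The matrix $Y_0$ has $r_n(1-O(\theta))$ eigenvalues exceeding $\theta\delta$. At most $O_\prec(\delta\theta^3/(\theta\delta)^2)=O_\prec(\theta r_n)$ of the corresponding eigenvalues of $Y$ can vanish. □

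### 3.5 The dual solution

Closeness to $Y_0$ does not exclude many tiny positive eigenvalues of $Y$. To exclude them we bound the nullity of $Z$. Define the vector $h$ by
$$Z=Z_0+h+\kappa n^{-1/2}\mathbf 1\mathbf 1^T.$$

**Lemma 3.8** *We have $|h|^2\prec n^{2/5}$ and $n^{-1}\sum h_i\prec\gamma$.*

**Proof** The second claim follows from $\langle Z,Y\rangle=0$ and (3.9).

For the first, let $Y=\sigma\sigma^T$ be optimal. From $Z\sigma=0$ we get $Ph\sigma=-PZ_0\sigma$. Now
$$\|Ph\sigma\|_F^2=(|h|^2-h^TYh)/n=(1-o(1))|h|^2/n,$$
while $\|Z_0\sigma\|_F\le(5\langle Z_0+B,Y\rangle)^{1/2}+\|B\|_F\prec\sqrt\gamma$. □

This still allows about $r_n$ coordinates of $h$ to be near $-1$, and each of these could create a null vector. The next lemma rules this out.

**Lemma 3.9** *For every $i$ we have $y_i\ge9/8-o(1)$. Consequently $h_i\ge-0.9$.*

**Proof** It suffices to treat $i=1$. Let $C'$ and $W'$ be $C$ and $W$ without the first row and column. Let $F$ and $F'$ be the optimal values for $C$ and $C'$. From $y_1=(CX)_{11}$ we get $F\le F'+2y_1-C_{11}$. So we must show that $F\ge F'+9/4-o(1)$.

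Choose an optimal pair $X'$, $(y',Z')$ for $C'$, independently of the first row. Write $X'$ as the Gram matrix of unit vectors $x_2,\dots,x_n$. After scaling by $\sqrt{n/(n-1)}$, the matrix $C'$ belongs to our model. So Theorem 3.7, Lemma 3.8 and (3.9) give
$$\|X'\|_F\prec ns,\qquad|y'-2\cdot\mathbf 1|\prec s\sqrt n,\qquad\kappa n^{-1/2}\Big|\sum_jx_j\Big|\prec n^{-1/20}.$$
By the Hanson–Wright inequality [16], the vector $b=\sum_{j>1}W_{1j}x_j$ has norm $1+o(1)$. In the same way,
$$\sum_{j>1}W_{1j}^2=1+o(1),\qquad\Big|\sum_{j>1}W_{1j}\Big|+\Big\|\sum_{j>1}W_{1j}x_jx_j^T\Big\|_F\prec1.$$

Put $x_1=b/|b|$. Replace each $x_j$ by the unit vector $x_j+D_j$ in the direction of $x_j+\frac14W_{1j}x_1$. Then
$$D_j=\tfrac14W_{1j}\big(x_1-\langle x_1,x_j\rangle x_j\big)+O(W_{1j}^2),$$
so $|\sum D_j|\prec1$. Since $\sum_{j>1}\langle x_1,x_j\rangle^2\le\|X'\|\prec ns$, the first row and column contribute
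$$2\sum_{j>1}C_{1j}\langle x_1,x_j+D_j\rangle+C_{11}=2+\tfrac12+o(1).$$
Because $Z'X'=0$, the contribution of the other entries falls short of $F'$ by
$$\sum_{j,l}Z'_{jl}\langle D_j,D_l\rangle\le\sum_j(|y'_j|+\|W'\|)|D_j|^2+n^{-1/2}\Big|\sum D_j\Big|^2\le\tfrac14+o(1).$$
This proves the bound on $y_1$. Finally $h_i=y_i-2+o(1)$. □

**Proof of the upper bound in Theorem 3.1 (3)** Keep $\theta=n^{-1/270}$. Let $J=\{i:|h_i|>n^{-1/20}\}$, and let $h^\circ$ be $h$ with these coordinates set to zero. By Lemma 3.8, $|J|\prec\sqrt n$, and the mean of $h^\circ$ is $\prec\gamma n^{1/20}$. By Lemmas 3.5 and 3.9, every $\psi\in\ker Z$ satisfies
$$0\ge\psi^TV\Lambda V^T\psi+0.99\,w^THw-\psi^TB\psi+\psi^Th^\circ\psi-0.9\,|\psi_J|^2. \tag{3.10}$$
We control the last three terms by imposing $O_\prec(\theta r_n)$ linear conditions on $\psi$. Each time we use that a matrix $M$ has at most $\|M\|_F^2/x^2$ singular values above $x$.

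(a) After $O_\prec(\theta^{-2})$ conditions, $\psi^TB\psi\le\theta\delta|\psi|^2$.

(b) Decompose $G^{1/2}(Ph^\circ)G^{1/2}$ dyadically. The blocks with both scales above $n^{-1/30}$ have norm $O(n^{-1/60})$. By part (3), each other block has squared Frobenius norm
$$\prec|h|^2\big((n\alpha\beta)^{-1}+(\alpha\beta)^{1/2}\big)\prec n^{2/5-1/60}.$$
The mean of $h^\circ$ adds an operator of norm $\prec n^{-3/20}$. So after $O_\prec(\theta r_n)$ conditions,
$$|\psi^Th^\circ\psi|\le\theta\,\psi^TH\psi\le2\theta\,w^THw+O_\prec(\theta\delta)|\psi|^2.$$

(c) The rows of $N$ in $J$ have total squared norm $\prec|J|\gamma\prec n^{-1/10}$. So after $O_\prec(n^{3/10}/\theta)$ conditions, $|(Nu)_J|^2\le\theta\delta|\psi|^2$.

The off-diagonal part of $G_{JJ}$ has squared Frobenius norm $\prec|J|^2\delta^2\prec n^{1/5}$, and its diagonal entries are $1+o(1)$. So after $O_\prec(n^{1/5})$ further conditions, $|w_J|^2\le1.01\,w^THw$. Hence
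$$|\psi_J|^2\le1.04\,w^THw+O(\theta\delta)|\psi|^2.$$

Under these conditions (3.10) becomes
$$\psi^TV\Lambda V^T\psi+0.05\,w^THw\le O_\prec(\theta\delta)|\psi|^2.$$
Require also that $\psi$ be orthogonal to the eigenvectors of $W$ with eigenvalue at least $\mu-n^{-1/280}\delta$. By (2.4), this adds $r_n(1+O(n^{-1/280}))$ conditions. The left side is now at least a constant times $n^{-1/280}\delta|\psi|^2$, so $\psi=0$. Thus $\dim\ker Z$ is at most the total number of conditions. □

## 4 From Gaussian entries to general entries

Appendix A proves Theorem 3.4 for Gaussian $\omega_{ij}$. Here we deduce the general case.

### 4.1 Exchanging one entry at a time

Order the pairs $a<b$. Let $W^{(t)}$ take its diagonal and its first $t$ off-diagonal pairs from $W$. Its remaining entries are independent $N(0,1/n)$.

Suppose step $t$ exchanges the entry $(a,b)$. Its *segment* consists of the matrices that agree with $W^{(t)}$ elsewhere and whose $(a,b)$ entry is at most $n^{-1/2}\log n$ in absolute value. With overwhelming probability the segment contains $W^{(t-1)}$ and $W^{(t)}$.

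Along a segment the eigenvalues move by $o(\delta)$. By the resolvent identity, the resolvent entries in Proposition 2.1 move by $O_\prec(n^{-1/2})$. So the entrywise bounds of that proposition, and Lemma 2.2 (1)–(3), hold uniformly on all segments.

We write $\partial$ for any derivative of order $1$ to $4$ in the exchanged entry.

**Lemma 4.1 (Transfer)** *Let $M(W)$ be a matrix of polynomial size that is smooth on $\{\lambda_{\max}(W)<2+\delta\}$, and let $\phi>0$ be deterministic. Suppose that*

- *$\|M(W^{(0)})\|\prec\phi$, and*
- *uniformly on the segments, $\|\partial M\|\prec\phi$, except for a deterministic set of $O(n)$ steps, where $\|\partial M\|\prec n^{1/4}\phi$.*

*Then $\|M\|\prec\phi$ uniformly on all segments.*

**Proof** Fix a small $\varepsilon>0$. Take an even $p$ so large that the Schatten $p$-norm is at most $n^{\varepsilon/4}$ times the operator norm. Put
$$\Theta=\operatorname{tr}(MM^T)^{p/2}/(n^\varepsilon\phi)^p,\qquad\pi_u=\max_t\mathbb P(\Theta(W^{(t)})\ge u).$$
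Fix $u\ge1$. Let $\Phi$ be a smooth nondecreasing function of $\Theta$ that is $0$ for $\Theta\le u$ and $1$ for $\Theta\ge u+1$. Set $\Theta=\infty$ where $M$ is undefined.

With overwhelming probability, the Schatten norm of $\partial M$ is at most $\zeta n^\varepsilon\phi$ on the segment. Here $\zeta=n^{-\varepsilon/2}$ for ordinary steps and $\zeta=n^{1/4-\varepsilon/2}$ for exceptional ones. Then $\Theta^{1/p}$ varies by $o(1)$ on the segment. So either $\Phi$ is constant there, or $u-1\le\Theta\le u+2$ throughout. In the second case, Hölder's inequality bounds the fourth derivative of $\Phi$ by $O(\zeta+\zeta^4)$.

Condition on the other entries, and expand $\Phi$ to third order at zero. The first three moments of the two exchanged entries agree. So the step changes $\mathbb E\Phi$ by
$$O\big(n^{-2}(\zeta+\zeta^4)\pi_{u-1}\big)+O(n^{-D})$$
for every $D$. Summing over the steps and using the first hypothesis gives
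$$\pi_{u+1}\le O(n^{-\varepsilon/2})\,\pi_{u-1}+O(n^{-D}).$$
Iterating this a bounded number of times makes $\pi_u$ smaller than any prescribed negative power of $n$. The bound extends from the matrices $W^{(t)}$ to the segments because $\Theta^{1/p}$ varies by $o(1)$. □

The lemma also applies to Frobenius norms, by viewing a matrix as a vector. It applies to bounds uniform in $\xi$, by taking $M$ to be the matrix of a linear map.

### 4.2 The derivatives

Below, $p,q\in\{a,b\}$, and $A^\circ$ stands for either $A$ or $\partial A$. A *mixture* is a sum or integral with complex coefficients of total absolute mass $\prec1$. We suppress the $O(n^{-100})$ errors from (2.5).

**Lemma 4.2** *The following hold uniformly on the segments.*

*(a) $\partial G_\alpha$ is a mixture of the matrices $G_\alpha e_pe_q^TG_\alpha$.*

*(b) $\partial\Pi_\beta$ is a mixture of matrices $\beta vv'^T$, where $v_i,v'_i\prec\Psi_\beta+1_{i\in\{a,b\}}$. If $\beta\prec\delta$, then each of $Hv$ and $Hv'$ is a bounded multiple of some $e_p$ plus a vector of norm $\prec n^{-3/10}$.*

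*(c) $\operatorname{row}(\partial\Pi_\beta)\prec\beta^{3/4}$ and $\|\partial\Pi_\beta\|_*\prec\beta^{1/2}$. For all vectors $\xi$ and matrices $A$,*
$$\|(\partial\Pi_\beta)\xi A\|_*\prec\beta^{3/4}\big(\|\xi\|_\infty\operatorname{row}(A)+\Psi_\beta|\xi|\|A\|\big). \tag{4.1}$$

*(d) $\|\partial Y_0\|_*\prec\gamma$, $\ \partial d_i\prec\gamma+1_{i\in\{a,b\}}$, and $\partial c\prec\gamma$. Hence*
$$\partial K=\sum_pO_\prec(1)\,e_pe_p^T+F,\qquad\|F\|\prec\gamma. \tag{4.2}$$

**Proof** Let $R=(z-W)^{-1}$. Its $j$th derivative is $j!\,R\big((e_ae_b^T+e_be_a^T)R\big)^j$, and its entries are $\prec1$. This gives (a).

For (b), insert this derivative into (2.5) and take $v=\sqrt{t/\beta}\,Re_p$. The last claim of (b) follows from $HR=I+(2+\delta-z)R$. Part (c) follows from (b), since $|v|\prec\beta^{-1/4}$.

Likewise, $\partial Y_0$ is a mixture of matrices $\delta^2vv'^T$ at scale $\delta$. This bounds its nuclear norm, and gives $n(\partial Y_0)_{ii}\prec\gamma$ for $i\ne a,b$.

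For $i\in\{a,b\}$, the $j$th derivative of $R_{ii}$ is a constant times $m(z)^{j+1}$, up to the error in Proposition 2.1 (ii). The error contributes $O_\prec(s)$ to $n(\partial Y_0)_{ii}$. For the main term use
$$m(z)^{j+1}=\int U_j(\lambda/2)\rho(\lambda)(z-\lambda)^{-1}d\lambda,$$
where $U_j$ is the Chebyshev polynomial of the second kind. The main term thus contributes $O(n\int f\rho)=O(1)$. The bounds on $\partial d$ and $\partial c$ follow. □

### 4.3 Proof of the Edge Estimates Theorem

We check the derivative hypothesis of the Transfer Lemma for each part in turn. Parts already proved hold on all segments, so they may be used.

**Proof of (1)** From $\|K\|\prec s$, the entries of $G_\alpha KG_\beta$ are $\prec1$, and its rows and columns have norm $\prec n^{3/10}$. For $G_\alpha FG_\beta$ the corresponding bounds are $n^{-2/5}$ and $n^{-1/10}$.

Apart from terms $G_\alpha FG_\beta$, a derivative of $G_\alpha KG_\beta$ is a mixture of matrices $Ae_pe_q^TA'$. One of $A,A'$ is a resolvent. The other is a resolvent, $G_\alpha KG_\beta$, or $G_\alpha FG_\beta$.

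So the derivative of the $(i,j)$ entry is $\prec n^{-2/5}$ when $\{a,b\}$ misses $\{i,j\}$, and $\prec1$ otherwise. As $1\le n^{1/4}s$, the bound on the entries transfers.

Suppose now that all rows and columns are $\prec\phi$, where $1\le\phi\le n^{3/10}$. For $i\notin\{a,b\}$, the derivative of row $i$ is $\prec n^{1/10}s+\phi n^{-2/5}\prec1$. Otherwise it is $\prec n^{1/10}+\phi$. The Transfer Lemma improves $\phi$ to $1+n^{-1/4}\phi$. Two applications give the claim.

**Proof of (2)** The same expansion and (1) bound the derivative by
$$\gamma/(\alpha\beta)+(\alpha\beta)^{-1/4}+\alpha^{-1/4}+\beta^{-1/4}=O((\alpha\beta)^{-1/4}).$$

**Proof of (3)** By (4.1), the derivative has Frobenius norm $\prec(\alpha\beta)^{3/4}|\xi|$. At this point (3.2) holds on all segments.

**Proof of (4)** We have $\|\mathcal T_\beta\|\prec n^{-1/2}$ and $\|\partial\mathcal T_\beta\|\prec\beta^{3/2}$. So the derivative is $\prec\sqrt n\,\beta^{3/2}+n\beta^3+\beta^{1/2}$, and the first term dominates.

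**Proof of (5)** Let $v$ be as in Lemma 4.2 (b), at scale $\eta$. By (1) and (3.2),
$$|GKv|\prec1,\qquad\|GKv\|_\infty\prec s. \tag{4.3}$$
Hence $\partial L$ is a sum of terms of three kinds:

- $GK\partial\Pi$, with norm $\prec n^{-3/10}$ and rows $\prec n^{-1/2}$;
- $Ge_pu^T$, with $|u|\prec n^{-3/10}$;
- $GF\Pi^\circ$.

It follows that $\|\partial L\|\prec s$. Rows $a,b$ of $\partial L$ are $\prec n^{-3/10}$, and the other rows are $\prec n^{-1/2}$. Apply (2.3) separately to these two sets of rows. This gives $\|(L^\circ)^T\xi\,\partial L\|_F\prec\gamma|\xi|$, as required for the second bound.

For the first bound, (4.1) handles $(\partial\Pi_\beta)\xi L^\circ$. In $\Pi_\beta\xi\,\partial L$, the first kind of term is handled by (2.3), and the second by $|\Pi_\beta\xi Ge_p|\prec\beta^{3/4}|\xi|$. For the third, (3) and a dyadic decomposition give $\|\Pi_\beta\xi G\|_F\prec n^{-1/10}|\xi|$. Finally, the derivative of $\frac1n\langle\xi,d\rangle\Pi$ is $O_F(n^{-4/5}|\xi|)$.

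**Proof of (6)** Each matrix is a sum of products
$$(\Pi H^{1/2})\,(G^{1/2}A_1G^{1/2})\cdots(G^{1/2}A_lG^{1/2})\,(H^{1/2}\Pi),\qquad A_i\in\{K,cI\}.$$
The outer factors have norm $\prec s$, and the inner ones have norm $\prec1$. We differentiate first and insert the square roots afterwards.

The following are mixtures of rank one matrices, with the indicated nuclear norms:
$$\|H^{1/2}\partial\Pi\|_*\prec s,\qquad\|H^{1/2}(\partial G)H^{1/2}\|_*\prec1,\qquad\|G^{1/2}e_pe_p^TG^{1/2}\|_*\prec1.$$
So a term containing one of them is $O_F(\delta)$. Every other term contains $F$ or $\partial c$. It has norm $\prec\gamma$ and rank $\prec n^{2/5}$, so it too is $O_F(\delta)$.

**Proof of (7)** We first show that $A_0=\Pi K\Pi$ satisfies $\partial A_0=O_F(\gamma)$.

- For $(\partial\Pi)K\Pi$, use $|\Pi Kv|\prec\delta$, which follows from (4.3).
- For $(\partial\Pi)K(\partial\Pi)$, use $\|K\|\prec s$ and $\|\partial\Pi\|_*\prec s$.
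- For terms with $\partial K$ and at least one $\partial\Pi$, use (4.2) and $\operatorname{row}(\Pi^\circ)\prec n^{-3/10}$.
- In $\Pi(\partial K)\Pi$, the contributions of $\partial Y_0$ and of coordinates $a,b$ of $\partial d$ are $O_F(\gamma)$. The rest of $\partial d$ has norm $\prec n^{-1/10}$ and mean $\prec1/n$, so (3) applies.

Now $d_1=-\frac n2P\operatorname{diag}(\Pi_{2\eta}A_0\Pi_{2\eta})$. Pair its derivative with a unit vector $\xi\perp\mathbf 1$. If only $A_0$ is differentiated, (3) bounds the result by $\sqrt n\,\gamma$. Otherwise (4.1) and $\|A_0^\circ\|\prec n^{-1/2}$ give the same bound. Thus $|\partial d_1|\prec n^{-1/10}$.

Consider a derivative of the matrix in (7). The terms containing $\partial d_1$ are $\prec n^{-1/10}(n^{-1/2}+(\alpha\beta)^{3/4})$, by (3) and its proof. By (4.1) and (3.2), the others are
$$\prec n^{-1/10}(\alpha\beta)^{3/4}+n^{-3/10}(\alpha^{1/2}+\beta^{1/2}).$$
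Both bounds are $O(n^{-1/10}(\alpha\beta)^{1/2})$. □

## 5 Literature

**For Section 1** The rank bound is due to Barvinok [3] and Pataki [14]. The faces and tangent spaces of the feasible set, and the link between rank bounds and optimal eigenvalue multiplicities, are treated in [15, Section 4]. For the relaxation and its eigenvalue form, see Goemans and Williamson [8] and Delorme and Poljak [6]. Amelunxen and Bürgisser [1] computed the distribution of the optimal rank when the constraints are also Gaussian.

**For Section 2** Parts (i) and (ii) of Proposition 2.1 are due to Erdős, Yau and Yin [7]. Part (iii) is the isotropic law outside the spectrum, from [5]. These results apply to $\sqrt{n/(n+1)}\,W$, and this scaling is absorbed in the error terms.

**For Section 3** The exponent $2/5$ was derived heuristically by Hastings [9] and by Aspelmeier and Moore [2]. The leading term of the optimal value is due to Montanari and Sen [13].

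The closest work is recent. Bhardwaj and Narayanan [4, Theorem 6.1] proved a polynomial lower bound on the least optimal rank for a uniformly random graph. The preprint [19] studies the rank and value of random semidefinite programs. It also corrects a spectral construction by a resolvent, and proves a converse uniform over solutions. Only parts of [19] were available to us, so we have not compared the statements in full. We claim no novelty for Gaussian costs. Our contribution is the two-sided asymptotic formula for the rank of all optimal solutions under (2.1), and in particular for unweighted graphs.

Lemma 3.9 is a cavity argument in the sense of [12]. Counting null vectors through Frobenius norms follows the Birman–Schwinger method.

**For Section 4** The exchange of entries is Lindeberg's method, applied to local spectral statistics by Tao and Vu [17]. Comparisons that bound the error by the quantity being estimated appear in Knowles and Yin [10].

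## A The edge estimates for Gaussian entries

Here $W$ belongs to the Gaussian orthogonal ensemble. We condition on its eigenvalues. Its eigenvector matrix $U$ is then uniform in the orthogonal group.

Let $U_\beta$ consist of the eigenvectors with eigenvalue at least $2-2\beta$. There are $k_\beta\asymp n\beta^{3/2}$ of them. In this appendix $V$ means $U_\eta$, so that $\Pi$ and $Y_0$ are supported on its range. We put $k=k_\eta$ and $L_0=GKV$. Note that $d$, $d_1$ and $K$ are determined by $V$.

We use three standard facts.

- **Matrix Bernstein inequality** [18]. Consider $n$ independent centered symmetric matrices of polynomial size, with norms at most $b$ and second moments of norm at most $v$. Their sum has norm $\prec\sqrt{nv}+b$. We apply this after truncating on an overwhelming event.
- **Concentration** [11, Chapter 5]. A 1-Lipschitz function on $SO(n)$ deviates from its mean by $x$ with probability at most $2e^{-c_0nx^2}$, for an absolute $c_0>0$.
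- **Hypercontractivity.** For polynomials of bounded degree on $SO(n)$, each $L^p$ norm is at most a constant, independent of $n$, times the $L^2$ norm. This follows from the log-Sobolev inequality with constant $O(1/n)$ [11], because such polynomials lie in Laplace eigenspaces with eigenvalues $O(n)$.

**Proof of (3) and (4)** Let $F'$ be a uniform orthonormal frame with $l'$ columns, and let $F$ be its first $l$ columns. We claim that, for all $\xi\perp\mathbf 1$,
$$\|F^T\xi F'\|_F\prec(n^{-1/2}+\sqrt{ll'}/n)|\xi|. \tag{A.1}$$
For $l'>n/2$ this follows from (2.3). Otherwise obtain the frames by Gram–Schmidt from Gaussian matrices with rows $g_i$ and $g_i'$. The triangular normalizing factors have norm $O(n^{-1/2})$.

View $z_i=g_ig_i'^T-\mathbb Eg_ig_i'^T$ as independent vectors. They have covariance at most $2I$, and $|z_i|^2\prec ll'$. By the matrix Bernstein inequality,
$$\Big\|\frac1n\sum z_iz_i^T-\operatorname{Cov}(z_1)\Big\|\prec\sqrt{ll'/n}+ll'/n.$$
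Since $\sum\xi_ig_ig_i'^T=\sum\xi_iz_i$, this gives (A.1), and hence (3).

For (4), write $U_\beta=n^{-1/2}\Gamma\Sigma^{-1/2}$, with $\Gamma$ Gaussian and $\Sigma=\Gamma^T\Gamma/n=I+O_\prec(\sqrt{k_\beta/n})$. On symmetric matrices the covariance above is exactly $2I$. Centering the $z_i$ by their empirical mean costs $O_\prec(k_\beta^2/n)$. So the error in (4) is $\prec k_\beta/\sqrt n$.

**The top block** We show next that
$$\|V^TKV\|\prec n^{-1/2}. \tag{A.2}$$
Represent $V$ by $\Gamma$ and $\Sigma$ as above. Put $S=V^TY_0V$, $z_i=g_ig_i^T-I$, and $\hat d_i=\frac12\langle z_i,S\rangle$. Then
$$|d-P\hat d|\prec\sqrt n\,\|\Sigma^{-1/2}S\Sigma^{-1/2}-S\|_F\prec1.$$
So by (A.1) we may replace $d$ by $P\hat d$.

Now $\mathbb E\,\hat d_iz_i=S$. The Bernstein inequality, with $b\prec sk$ and $v=O(s^2k)$, gives $\|n^{-1}\sum\hat d_iz_i-S\|\prec n^{-1/2}$. Centering $\hat d$ and conjugating by $\Sigma^{-1/2}$ cost $O_\prec(s\|\Sigma-I\|)=O_\prec(n^{-1/2})$. This proves (A.2).

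**Lemma A.1** *Let $\mathcal S$ be a subspace determined by $V$, containing its range, and of dimension $\prec n^{2/5}$. Let $A$ be a symmetric matrix determined by $V$, with $\|A\|\prec\phi$ and $\operatorname{tr}A\prec n^{2/5}\phi$. Let each of $M,M'$ have the form $g(W)M_0$, where either $M_0=I$, or $M_0$ is determined by $V$ and has range in $\mathcal S$. Then*
$$\|M^T(A-P_{\mathcal S}AP_{\mathcal S})M'\|\prec\phi\Big(\frac{\|M\|_F\|M'\|+\|M\|\|M'\|_F}{\sqrt n}+\frac{\|M\|\|M'\|}{n^{3/10}}\Big),$$
*where $P_{\mathcal S}$ is the projection onto $\mathcal S$.*

**Proof** Replacing $M_0=I$ by $U$ changes no norms. Condition on $V$ and on the restriction of $U^T$ to $\mathcal S$. Then $U^TM$ and $U^TM'$ are fixed, and $U$ is still invariant under rotations of $\mathcal S^\perp$.

The mean of $A$ under these rotations is $P_{\mathcal S}AP_{\mathcal S}+\tau(I-P_{\mathcal S})$, where $\tau\prec n^{-3/5}\phi$. Each bilinear form in two unit vectors is $2\|A\|$-Lipschitz in the rotation. By concentration and a net, the deviation between fixed subspaces of dimensions $l,l'$ has norm $\prec\phi\sqrt{(l+l')/n}$.

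Now group the singular values of $M$ and $M'$ dyadically. A group of $l$ singular values of size $x$ satisfies $x\sqrt l\le2\|M\|_F$. Summing over the groups gives the claim. □

**Proof of (2)** Apply Lemma A.1 to $A=K$, with $\mathcal S$ the range of $V$. Use $\|G_\alpha\|_F\prec\sqrt n\,\alpha^{-1/4}$, and (A.2) for the remaining block.

**Proof of (1)** Let $\mathcal S$ be spanned by $V,e_i,e_j$, and complete $V$ to an orthonormal basis $[V,Q]$ of $\mathcal S$. Since $\operatorname{row}(V)\prec n^{-3/10}$, each column of $Q$ is a bounded combination of $e_i,e_j$ plus a vector $Vu$ with $|u|\prec n^{-3/10}$. With (A.2) and Proposition 2.1, this gives
$$\|V^TKQ\|\prec n^{-1/2},\qquad\|G_\alpha Q\|\prec n^{1/10},\qquad|Q^TG_\alpha e_i|+|Q^TG_\alpha e_j|\prec1.$$
Thus $P_{\mathcal S}KP_{\mathcal S}$ equals $Q(Q^TKQ)Q^T$ up to $O_\prec(n^{-1/2})$. It contributes $O_\prec(s)$ to the $(i,j)$ entry and $O_\prec(1)$ to row $i$. Lemma A.1 gives the same bounds for the rest of $K$.

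Now (3.2) is available. In particular $\|L_0\|\prec n^{-1/10}$ and $\operatorname{row}(L_0)\prec\delta$.

**Lemma A.2** *Let $\eta\le\beta\le\eta_1$. There is a uniform frame $F=[U_\beta,V']$ with $k_\beta+k$ columns such that*
$$L_0=dV+FA+E,\qquad\|A\|\prec n^{-1/10},\qquad\|E\|\prec s\sqrt\beta.$$

**Proof** Put $T=(I-U_\beta U_\beta^T)dV$. Choose a $k$-frame $Q\perp U_\beta$, determined by $U_\beta$, whose range contains that of $T$. The component of $L_0$ orthogonal to $U_\beta$ is $GT$.

The normalized trace of $G$ on the complement of $U_\beta$ is $1+O_\prec(\sqrt\beta)$. The Hanson–Wright inequality for normalized Gaussian vectors, and a net, give
$$\|Q^TGQ-I\|\prec\sqrt\beta+(\sqrt k\,\|G\|_F+k\|G\|)/n\prec\sqrt\beta. \tag{A.3}$$
So the component of $GT$ along $Q$ is $T+O_\prec(s\sqrt\beta)$.

By invariance, the remaining component is $Q'A'$, where $Q'$ is a uniform $k$-frame orthogonal to $[U_\beta,Q]$, and $\|A'\|\le\|L_0\|$. We may realize $Q'$ by taking a uniform $k$-frame $V'\perp U_\beta$, projecting it off $Q$, and taking the polar factor. Then $\|Q'-V'\|\prec n^{-3/10}$.

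Finally, the component of $L_0-dV$ along $U_\beta$ has norm $\prec n^{-1/10}$, and we include it in $FA$. □

**Proof of (5)** Multiply the identity of Lemma A.2 by $U_\beta^T\xi$. Apply (A.1) to the centered entrywise product of $\xi$ and $d$. The first term becomes $\frac1n\langle\xi,d\rangle U_\beta^TV+O_F(\gamma|\xi|)$. The second term is $O_F(\gamma|\xi|)$ by (A.1), and so is the third by (2.3). This proves the first bound.

For the second bound take $\beta=\eta$. The rows of $L_0$, $dV$ and $FA$, and hence of $E$, are $\prec\delta$. Also $\|dV\|+\|E\|\prec s$. So (2.3) handles every term of $L_0^T\xi L_0$ except $A^TF^T\xi FA$, and (A.1) handles that one.

**Proof of (6)** Use Lemma A.2 with $\beta=\eta$. By (A.2), Lemma A.1 and (A.1),
$$\|F^TKF\|\prec n^{-1/2},\qquad V^Td^2F=cV^TF+O_F(\delta).$$
For the first estimate we use that $F$ has the law of the first $2k$ columns of $U$. Moreover $\|V^TdV\|+\|E\|\prec\delta$, so $V^TFA=V^TL_0+O_\prec(\delta)$. Substituting the expression for $L_0$ gives
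$$V^TKL_0=cI+O_F(\delta),\qquad L_0^TKL_0=c(V^TL_0+L_0^TV)+O_F(\delta).$$
These are the first and third claims.

For the second claim put $R=KL_0-cV$. Its component along $V$ is $O_F(\delta)$, so it contributes $O_F(\delta)$ to $R^TGR$. For the other component apply Lemma A.1 with $\mathcal S$ spanned by $[V,Q]$, $M=G^{1/2}(I-VV^T)$, and $M'=L_0$. By (A.3), $\|G^{1/2}Q\|\prec1$. Therefore
$$\|G^{1/2}(I-VV^T)KL_0\|\prec s\|L_0\|\prec n^{-3/10}.$$
This component contributes a $k$ by $k$ matrix of norm $\prec\gamma$, which is $O_F(\delta)$.

**Proof of (7)** The coordinates of $d_1$ are exchangeable, and $|d_1|\prec n^{1/5}$. So each has $L^2$ norm $\prec n^{-3/10}$. Each is also a polynomial of bounded degree in $V$, so hypercontractivity gives $\|d_1\|_\infty\prec n^{-3/10}$.

Apply Lemma A.1 to $A=d_1$, with $\mathcal S$ the range of $V$. The matrix $\Pi_{2\alpha}-\Pi_\alpha$ vanishes on $\mathcal S$. So the norm in (7) is
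$$\prec n^{-3/10}(\alpha^{3/4}+\beta^{3/4})=O\big(n^{-1/10}(\alpha\beta)^{1/2}\big).\qquad□$$
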